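# Common-Success Coverage under Bounded Workspace: An Exact Staircase of Reliability Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coverage theorem of Song (2026) states that $M$ frozen states reach reliability exponent $\gamma$ exactly when $M\ge K_\gamma$. Its learner keeps the whole empirical type, and the role of training workspace is left open. We determine that role for every problem the theorem covers. If training makes one pass over $n$ documents with $n^s$ memory states, where $d<s<d+1$ for an integer $d$, then exponent $\gamma$ is achievable if and only if $M\ge K_{\gamma,d}$. The number $K_{\gamma,d}$ is defined through the largest minorant of the Chernoff function that has at most $d$ directions of strict concavity. It equals $K_\gamma$ for large $d$, so the earlier characterization is the top step of a staircase. Apart from finitely many values, each achievable exponent costs between $d\log_2n-O(1)$ and $d\log_2n+O(\log\log n)$ bits of workspace for some integer $d$. We obtain closed forms for exchangeable worlds and for exclusion. We also give an exact combinatorial formula for the workspace that preserves the unrestricted exponent under all observation laws. Identifying one of $m$ worlds takes one counter of $\log_2n$ bits, while listing two of $m\ge6$ worlds can take $\lfloor m/2\rfloor+1$.

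## 1 Introduction

A learner is short of memory at two moments. When training ends, it must freeze what it knows into one of $M$ states, each addressing a deployment program. During training, it must carry its evidence from one document to the next.

Song (2026) settles the first constraint. Exponent $\gamma$ is achievable exactly when $M$ success regions cover every set of worlds with Chernoff information below $\gamma$. That result builds on the exponent of Park and Lee (2026) for finite decision problems. Both allow unlimited memory during training. Song's model includes a workspace budget, but its effect is not determined there, and lower bounds involving space and samples are listed as open. We determine the optimal exponent under the two constraints together.

**Workspace comes in whole counters.** A counter that runs up to $n$ occupies about $\log_2n$ bits. We show that a fraction of a counter has no value: whatever exponent a randomized learner reaches with $o(n^{d+1})$ states, a deterministic learner approaches with $n^d\operatorname{polylog}n$ states. Each whole counter lets the learner exploit one more direction of concavity of the Chernoff function.

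**Contributions.**

1. **Coverage with workspace (Sections 2–3).** Under the hypotheses of the coverage theorem, we find the exact exponent for every capacity $M$ and every number $d$ of counters (Theorem 4). The converse allows randomized, time-varying training and randomized deployment.
2. **Geometries (Section 4).** For exchangeable worlds, the covering order $t_*$ is replaced by $\min(t_*,d)$. For exclusion, $d$ counters can use the joint evidence about only $d+1$ worlds (Corollary 8).
3. **A sharp threshold (Section 5).** A counter number $\kappa_M$, read off the success regions, is the least $d$ that preserves the unrestricted exponent for all laws (Theorem 10).

**Inherited and new.** We use the coverage framework of Song (2026) and the unrestricted exponent of Park and Lee (2026). Envelopes defined by Hessian eigenvalues come from Harvey and Lawson (2009) and Blanc and Rossi (2019). The game is a weak approachability game in the sense of Blackwell (1956) and Vieille (1992). The closest space lower bound we know is that of Wang (2024), for deterministic approximate counting. What is new is the identification of the envelope with the power of bounded workspace, the resulting staircase, and the counter number. Appendix A gives detailed attribution, and Appendices B and C contain the proofs.

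## 2 Operational foundations

Let $\Theta$ be a set of $m$ worlds. Documents are i.i.d. with law $P_\theta$ on a finite alphabet $\mathcal X$. The laws are mutually absolutely continuous, so we take them to be positive. Each policy $\pi$ in a finite menu has a success region $\mathrm{Succ}(\pi)\subseteq\Theta$. We assume that no region equals $\Theta$, since otherwise the risk is zero without data.

Write $\Delta_U$ for the probability vectors supported in $U\subseteq\Theta$, and $\Delta=\Delta_\Theta$. Put
$$D(Q)=\bigl(D_{\mathrm{KL}}(Q\|P_\theta)\bigr)_{\theta\in\Theta},\qquad L=1+\max_{\theta,x}\log\frac1{P_\theta(x)} .$$
The *Chernoff function* is the concave function
$$\Psi(w)=\min_Q\langle w,D(Q)\rangle=-\log\sum_x\prod_\theta P_\theta(x)^{w_\theta},\qquad w\in\Delta .$$
The multivariate Chernoff information of a nonempty set $H$ is $C(H)=\max_{\Delta_H}\Psi$.

**Definition 1 (Machines and schemes).** A *machine* of length $n$ and width $W$ reads $n$ documents once and has at most $W$ states at each time. Its initial state is independent of the world. Each transition may depend on the time, the state, the current document and fresh randomness. Its workspace is $\log_2W$ bits. We discard states of probability zero. The *surprise* of a state $s$ at a given time is the vector
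$$v(s)=\bigl(-\log\mathbb P_\theta(s)\bigr)_{\theta\in\Theta}.$$
A *scheme with $M$ states* maps the final machine state to one of $M$ frozen states, and the frozen state to a policy $\pi$. Both maps may be random. Its risk is $\max_\theta\mathbb P_\theta(\theta\notin\mathrm{Succ}(\pi))$. The infimum of the risk at length $n$ and width $W$ is $R_n(M,W)$.

The clock is free, as in the time-varying model of Cover (1969). Storing it would add at most $\log_2(n+1)$ bits to our constructions.

**The unrestricted theorem.** Let $K_\gamma$ be the least number of policies such that every $H$ with $C(H)<\gamma$ lies in one of their success regions. Song (2026, Section 3) proves that, with unlimited width, exponent $\gamma>0$ is achievable with $M$ states if and only if $M\ge K_\gamma$. We write $E^*(M)$ for the resulting optimal exponent. The scheme attaining it computes the empirical type, which takes width of order $n^{|\mathcal X|-1}$.

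## 3 Coverage with bounded workspace

A *ball* is a set $B=\{w_0+y:\ y\in T,\ |y|\le\rho\}$ contained in the relative interior of some face $\Delta_U$, where $T$ is a linear subspace and $0<\rho\le1$. Its dimension is $\dim T$. Its relative boundary $\partial B$ is empty when $T=\{0\}$.

**Definition 2 (Counter envelope).** Let $d\ge0$ be an integer. A continuous function $h$ on $\Delta$ is *$d$-admissible* if, for every ball $B$ of dimension $d+1$ with center $w_0$ and every $c\in\mathbb R^\Theta$,
$$h(w)\le\langle w,c\rangle\ \text{ for all }w\in\partial B\quad\Longrightarrow\quad h(w_0)\le\langle w_0,c\rangle .$$
The *counter envelope* $\Psi_d$ is the pointwise supremum of the $d$-admissible functions $h\le\Psi$.

For smooth functions, admissibility forbids $d+1$ negative Hessian eigenvalues within a face. We have $0\le\Psi_0\le\Psi_1\le\dots\le\Psi$.

**Definition 3 (Coverage game).** A nonempty set of policies *generates* the complex $\mathcal S$ of all subsets of their success regions. Put
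$$g_{\mathcal S}(a)=\max_{H\in\mathcal S}\ \min_{\theta\notin H}a_\theta ,$$
so that $g_{\mathcal S}(a)\ge\gamma$ exactly when $\{\theta:a_\theta<\gamma\}\in\mathcal S$. In each of $N$ rounds, a learner names $w_j\in\Delta$, and an adversary replies with $a_j\in[0,L]^\Theta$ satisfying $\langle w_j,a_j\rangle\ge\Psi_d(w_j)$. Define
$$V_{d,N}(\mathcal S)=\sup_{w_1}\inf_{a_1}\cdots\sup_{w_N}\inf_{a_N}\ g_{\mathcal S}\Bigl(\frac{a_1+\dots+a_N}N\Bigr),\qquad V_d(\mathcal S)=\sup_NV_{d,N}(\mathcal S).$$
Let $E_d(M)$ be the largest value of $V_d(\mathcal S)$ over complexes generated by at most $M$ policies. The *coverage number with $d$ counters*, $K_{\gamma,d}$, is the least number of policies generating a complex with $V_d(\mathcal S)\ge\gamma$, or $\infty$ if there is none.

These definitions involve only the one-document laws and the success regions.

**Theorem 4 (Coverage theorem with workspace).** Fix $d\ge0$ and $M\ge1$.

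- **(a) Achievability.** If $\gamma<E_d(M)$, there is $k$ such that, for all large $n$, a deterministic scheme with $M$ states and width at most $n^d(\log n)^k$ has risk at most $e^{-n\gamma}$.
- **(b) Converse.** If $\gamma>E_d(M)$, there is $\delta>0$ such that, for all large $n$, every scheme with $M$ states and width at most $\delta n^{d+1}$ has risk greater than $e^{-n\gamma}$.
- **(c) Exponent and capacity.** Suppose $W_n=o(n^{d+1})$ and $W_n/(n^d(\log n)^k)\to\infty$ for every $k$. Then
$$\lim_{n\to\infty}-\frac1n\log R_n(M,W_n)=E_d(M).$$
Hence exponent $\gamma>0$ is achievable if and only if $M\ge K_{\gamma,d}$.
- **(d) The extreme steps.** $E_0(M)=0$. If $d\ge\min(m,|\mathcal X|)-1$, then $E_d(M)=E^*(M)$ and $K_{\gamma,d}=K_\gamma$.
- **(e) Finite approximation.** For all $N$ and $\mathcal S$, $\ 0\le V_d(\mathcal S)-V_{d,N}(\mathcal S)\le L\sqrt{m/N}$.

The main work is to show that the envelope measures what a machine can guarantee.

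**Proposition 5 (Meaning of the envelope).** For widths $W_n$ as in Theorem 4(c) and every $w\in\Delta$,
$$\lim_{n\to\infty}\ \frac1n\ \sup_{\text{machines}}\ \min_{\text{final states }s}\ \langle w,v(s)\rangle=\Psi_d(w).$$

*Proof outline (Appendix B).* The surprises of $o(n^{d+1})$ states are sparse, at all scales, near a typical translate of a subspace of codimension $d+1$. This yields a $d$-admissible upper bound on the rate. In the other direction, $d$ counters can track a neighborhood of a $d$-dimensional subspace. This shows that the achievable rate obeys the reverse ball inequality in the complementary dimension. A comparison principle makes the two bounds meet.

For Theorem 4(a), training plays the game with one segment of the corpus per round. For (b), we steer an arbitrary machine so that it follows the adversary's play.

**Interpretation.** If $E_{d-1}(M)<\gamma<E_d(M)$, the least workspace $S_n$ that gives risk $e^{-n\gamma}$ satisfies
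$$d\log_2n-O(1)\ \le\ S_n\ \le\ d\log_2n+O(\log\log n).$$
By (d), this covers all but finitely many $\gamma\in(0,E^*(M))$.

## 4 Geometries of workspace

Two bounds evaluate the game in structured problems. Both are proved in Appendix C.

**Proposition 6 (Skeleton bound).** For every $G\notin\mathcal S$,
$$V_d(\mathcal S)\le\max\{C(H):\ H\subseteq G,\ |H|\le d+1\}.$$

Thus a learner with $d$ counters must cover a set as soon as all its subsets of size at most $d+1$ are difficult.

**Proposition 7 (Pareto machine).** Let $\gamma>0$, and let $\mathcal W\subset\Delta$ be a finite set on which $\Psi>\gamma$. Suppose every set outside $\mathcal S$ contains the support of a member of $\mathcal W$. Let $U$ be the union of these supports, and put
$$\mathcal C=\{z\in\mathbb R^U:\ \langle w,z\rangle\ge0\text{ for all }w\in\mathcal W\}.$$
Suppose the coordinatewise minimal points of $\mathcal C$ lie in finitely many subspaces of dimension at most $d$. Then a deterministic scheme of width $O(n^d)$, using the policies that generate $\mathcal S$, has risk at most $e^{-n\gamma}$ for all large $n$.

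**Corollary 8 (Closed forms).**

- **(i) Exchangeable worlds.** Suppose $\Psi$ is invariant under permutations of $\Theta$, and let $C_j$ be the Chernoff information of any $j$ worlds. For an arbitrary menu, let $t_*$ be the largest $t$ such that some $M$ policies generate a complex containing every $t$-set. Then
$$E_d(M)=C_{\min(t_*,\,d)+1}.$$
If $1\le t\le t_*$ and $C_t<\gamma<C_{t+1}$, the least width giving risk $e^{-n\gamma}$ is of exact order $n^t$.
- **(ii) Exclusion.** Suppose the success regions are the complements of single worlds. For arbitrary laws,
$$E_d(M)=\max\{C(H):\ |H|\le\min(M,d+1)\}.$$

Part (i) applies to the discrete model of Song (2026, Section 4.2). In the example given there, with three rules, $p=0.8$, lists of two and two frozen bits, the exponents for $d=0,1,2$ are $0$, $0.4069$ and $0.5108$. One frozen bit already gives $0.4069$, so the second improves the exponent only if training has a second counter.

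## 5 A sharp threshold over all laws

We now ask how much workspace makes the unrestricted theorem valid for a given menu, whatever the laws. Assume that some $M$ success regions cover $\Theta$, since otherwise $E^*(M)=0$.

**Definition 9 (Counter number).** Let $\mathcal S$ contain all singletons, and let $\mathcal G$ be the family of inclusion-minimal sets outside $\mathcal S$. Put
$$\kappa(\mathcal S)=\max\Bigl\{\Bigl|\bigcup\mathcal F\Bigr|-|\mathcal F|:\ \mathcal F\subseteq\mathcal G,\ \text{some }H\in\mathcal S\text{ meets every member of }\mathcal F\Bigr\}.$$
Among the complexes generated by at most $M$ policies, consider those that are inclusion-maximal and contain all singletons. Let $\kappa_M$ be the largest value of $\kappa$ on them.

**Theorem 10 (Counters needed for the unrestricted exponent).**

- **(i)** For every family of laws and every $0<\gamma<E^*(M)$, a deterministic scheme with $M$ states and width $O(n^{\kappa_M})$ has risk at most $e^{-n\gamma}$ for all large $n$.
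- **(ii)** There are positive laws on a finite alphabet with $E_{\kappa_M-1}(M)<E^*(M)$. For these laws, every $\gamma$ close enough to $E^*(M)$ requires width $\Omega(n^{\kappa_M})$.

*Proof outline (Appendix C).* A minimal point of the Pareto cone satisfies a family $\mathcal F$ of independent tight constraints, and its negative coordinates meet each of them. Counting dimensions gives (i). For (ii), we choose laws that make the constraints of an extremal family nearly tight together, and apply Definition 2 to a transverse ball.

**Corollary 11 (Values).** When $M$ is at least the size of the menu, the counter numbers are as follows.

| Task | Success regions | $\kappa_M$ |
|---|---|---|
| Identification | all singletons | $1$ |
| Composite testing | two classes of sizes $m_0$ and $m_1$ partitioning $\Theta$ | $\min(m_0,m_1)$ |
| Lists of size $\ell$, with $m\ge\ell(\ell+1)$ | all $\ell$-sets | $m+1-\lceil m/\ell\rceil$ |
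| Exclusion | all $(m-1)$-sets | $m-1$ |

In particular, $O(n)$ states reach every exponent below the least pairwise Chernoff information, for any fixed number of worlds and any finite alphabet. The easier task of listing two worlds can need far more workspace to reach its own optimal exponent.

## 6 Unification and scope

| Quantity | What it governs | Relation to the unrestricted theory |
|---|---|---|
| $\Psi_d$ | weighted surprise guaranteed by $d$ counters | equals $\Psi$ for $d\ge m-1$ |
| $K_{\gamma,d}$ | frozen capacity needed with $d$ counters | decreases to $K_\gamma$ |
| $\min(t_*,d)$ | the exponent for exchangeable worlds | truncates the covering order |
| $\kappa_M$ | workspace sufficient for all laws | least $d$ with $E_d(M)=E^*(M)$ always |

**The steps need not be Chernoff informations.** Take composite testing with $m_0=m_1=2$, and the laws of Appendix C.3 with a large parameter $\beta$. Every $C(H)$ is $O(1)$ or $\beta+O(1)$. Testing the four cross pairs one after another, each on a quarter of the corpus, gives $E_1(2)\ge\beta/4-O(1)$. Appendix C.3 bounds $E_1(2)/\beta$ away from $1$. So $E_1(2)$ equals no $C(H)$, unlike $E^*(M)$.

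**Scope.** The worlds, laws and menu are fixed as $n$ grows, and constants depend on them and on $\gamma$. We count stored states and do not charge for computing transitions. The single pass is essential: with $|\mathcal X|$ passes, one counter can estimate the letter frequencies in turn. We do not determine the exact exponent inside the transition windows, where the width lies between a constant multiple of $n^d$ and $n^d\operatorname{polylog}n$.

**Open problems.** Can the logarithmic factors in Theorem 4(a) always be removed, as they are in Proposition 7? What is the exponent at width $cn^d$ as a function of $c$? How hard is it to compute $K_{\gamma,d}$?

## Appendix A. Attribution and related work

| Result | Inherited ingredient | Status here |
|---|---|---|
| Definition 2 | Hessian-eigenvalue envelopes and their duality (Harvey and Lawson, 2009; Blanc and Rossi, 2019) | applied face by face below $\Psi$ |
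| Lemmas 12–14 | state labels and potentials (Wang, 2024); the Vitali covering argument for maximal inequalities | new statements, for randomized machines |
| Lemma 15 | Whitney-type dyadic scales; likelihood supermartingales | new construction |
| Proposition 5 | viscosity comparison (Crandall, Ishii and Lions, 1992) | new operational identity |
| Lemma 16 | Blackwell (1956); aiming at a guide trajectory (Krasovskii and Subbotin, 1988) | classical |
| Theorem 4 | the top step (Song, 2026; Park and Lee, 2026); weak approachability (Vieille, 1992) | the staircase is new |
| Proposition 7 | cancellation in the algorithms of Boyer and Moore (1991) and Misra and Gries (1982) | extended to weighted surprise |
| Corollary 8, Theorem 10 | covering order (Song, 2026); exclusion exponent (Mishra, Nussbaum and Wilde, 2024) | workspace statements are new |

**Testing with finite memory.** Hellman and Cover (1970) find the optimal limiting error of time-invariant binary tests. Cover (1969) and Koplowitz (1975) show that boundedly many time-varying states can make the error vanish. Berg, Ordentlich and Shayevitz (2024) survey the area. Our question is which exponential rate in $n$ is possible when the number of states grows polynomially.

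**Streaming.** Wang (2024) proves that deterministically approximating all $k$ letter counts within $n/(3(k-1))$ requires width $\Omega(n/k)^{k-1}$. Our learner may randomize and need not estimate any count, and the number of counters it needs depends on the laws, the menu and $\gamma$. Wu, Wang and Deng (2026) separate working memory from terminal memory for Gaussian mean estimation in the same machine model.

## Appendix B. Proofs for the general theory

Fix $d$. Vector inequalities are coordinatewise. We write $|z|$ for the Euclidean norm, $z_+$ for the positive part, $z_T$ for the orthogonal projection onto $T$, and $\operatorname{osc}z=\max_\theta z_\theta-\min_\theta z_\theta$.

There are at most $(b+1)^{|\mathcal X|}$ types of length $b$. The class $[Q]$ of sequences of type $Q$ satisfies (Csiszár and Körner, 2011)
$$(b+1)^{-|\mathcal X|}e^{-bD_\theta(Q)}\le P_\theta^{\otimes b}([Q])\le e^{-bD_\theta(Q)}.\tag{1}$$
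For $x\ne0$, the inequality $2|x||x+y|\le|x|^2+|x+y|^2$ gives
$$|x+y|\le|x|+\frac{\langle x,y\rangle}{|x|}+\frac{|y|^2}{2|x|}.\tag{2}$$

### B.1 From machines to label systems

A *label system* of length $n\ge1$ is a sequence of finite sets $Z_0=\{0\},Z_1,\dots,Z_n\subset\mathbb R^\Theta$ with the following property. For all $t<n$, $z\in Z_t$ and distributions $Q$ on $\mathcal X$, some $z'\in Z_{t+1}$ satisfies $z'\le z+D(Q)$. The system is *$\delta$-sparse* if $\sum_t|Z_t|\le\delta n^{d+2}$. Define
$$\overline h_\delta(w)=\sup\ \frac1n\min_{z\in Z_n}\langle w,z\rangle,\qquad \overline h=\inf_{\delta>0}\overline h_\delta,$$
where the supremum is over $\delta$-sparse systems of all lengths. Such systems exist: take $Z_t=\{0\}$ and $n$ large.

To *normalize* a system, delete from $Z_t$ each label that is not at most $Lt\mathbf 1$, and replace every remaining label by its positive part. Since $0\le D(Q)\le L\mathbf 1$, the result is a label system, with $Z_t\subseteq[0,Lt]^\Theta$. It is no larger, and each of its labels dominates an original label. The supremum can therefore be restricted to normalized systems.

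It follows that $\overline h_\delta$ and $\overline h$ are $L$-Lipschitz in the $\ell_1$ norm. By Dini's theorem, $\overline h_\delta\to\overline h$ uniformly as $\delta\downarrow0$. Repeating a minimizer $Q$ of $\langle w,D(Q)\rangle$ shows that $\overline h\le\Psi$.

**Lemma 12 (Reduction).** For every $\eta\in(0,1)$ there is an integer $b$ with the following property. Every machine of length $n=bn'$ and width $W$ yields a label system of length $n'$ with $|Z_i|\le W$, such that each $z\in Z_{n'}$ has a final state $s$ with
$$v(s)\le bz+\bigl(3\eta n+1+\log W\bigr)\mathbf 1 .$$

*Proof.* Put $\varepsilon=\eta/L$ and $Jx=(1-\varepsilon)x+\varepsilon\bigl(\frac1m\sum_\theta x_\theta\bigr)\mathbf 1$. This linear map fixes $\mathbf 1$ and satisfies
$$\|Jx-x\|_\infty\le\varepsilon\operatorname{osc}x,\qquad \max_\theta(Jx)_\theta\le\max_\theta x_\theta-\frac\varepsilon m\operatorname{osc}x .\tag{3}$$
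Let $A=\sum_{j\ge1}(2j+1)^me^{-\varepsilon(j-1)/m}<\infty$. By (1) and uniform continuity of $D$, we can fix $b$ so large that every $Q$ has a nearby type $Q'$ of length $b$ with
$$P_\theta^{\otimes b}([Q'])\ge eA\,e^{-bD_\theta(Q)-\eta b}\quad\text{for all }\theta .$$

*Cells.* Fix $\theta_0$. At each time, group the states into cells according to the integer vector $(\lfloor v_\theta(s)-v_{\theta_0}(s)\rfloor)_\theta$. For a cell $\Gamma$ put $v(\Gamma)=(-\log\mathbb P_\theta(\Gamma))_\theta$. The likelihood ratios of a cell against $\theta_0$ are averages of those of its states. Hence $v(\Gamma)$ has the same integer vector, and
$$\mathbb P_\theta(s\mid\Gamma)\ge e^{-1}\,\mathbb P_{\theta_0}(s\mid\Gamma)\qquad(s\in\Gamma).\tag{4}$$

*Transitions.* Fix a cell $\Gamma$ at time $ib$ and a distribution $Q$. Start from a state drawn from $\mathbb P_{\theta_0}(\cdot\mid\Gamma)$ and feed the machine a uniform sequence in $[Q']$. Let $p(\Gamma')$ be the probability of arriving in cell $\Gamma'$. With $x=v(\Gamma)+bD(Q)+\eta b\mathbf 1$, inequality (4) gives
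$$\mathbb P_\theta(\Gamma')\ge A\,p(\Gamma')\,e^{-x_\theta}\quad\text{for all }\theta .$$
Put $r(\Gamma')=\operatorname{osc}(v(\Gamma')-x)$. For an integer $j$, at most $(2j+1)^m$ cells have $r(\Gamma')\le j$, because cells have distinct integer vectors. Thus $\sum_{\Gamma'}e^{-\varepsilon r(\Gamma')/m}\le A$.

Since $\sum_{\Gamma'}p(\Gamma')=1$, some cell has $Ap(\Gamma')\ge e^{-\varepsilon r(\Gamma')/m}$. Every coordinate of $v(\Gamma')-x$ is then at most $\varepsilon r(\Gamma')/m$. By (3),
$$Jv(\Gamma')\le Jx\le Jv(\Gamma)+bD(Q)+2\eta b\mathbf 1 .$$
At time $0$ there is one cell, with surprise $0$. So the sets
$$Z_i=\{Jv(\Gamma)/b-2\eta i\mathbf 1:\ \Gamma\text{ a cell at time }ib\}$$
form a label system.

*Final states.* Likelihood ratios of corpora are at most $e^{Ln}$, so a final cell has $\operatorname{osc}v(\Gamma)\le Ln$. If $z$ is its label, (3) gives $v(\Gamma)\le bz+3\eta n\mathbf 1$. Choose $s\in\Gamma$ with $\mathbb P_{\theta_0}(s\mid\Gamma)\ge1/W$ and apply (4). ∎

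**Lemma 13 (Steering).** For every $N\ge1$ and $\eta\in(0,1)$ there is $\delta>0$ such that the following holds for all large $n$. Take any machine of length $n$ and width at most $\delta n^{d+1}$, and any rule selecting $w_j\in\Delta$ from $a_1,\dots,a_{j-1}$. Then there are $a_1,\dots,a_N\in[0,L]^\Theta$, with average $\bar a$, and a final state $s$ such that
$$\langle w_j,a_j\rangle\le\overline h(w_j)+\eta\quad(1\le j\le N),\qquad v(s)\le n(\bar a+\eta\mathbf 1).$$

*Proof.* Choose $\delta'$ with $\overline h_{\delta'}\le\overline h+\eta$. Take $b$ from Lemma 12 for $\eta/4$, and put $\delta=\delta'/(2(bN)^{d+1})$. Append fewer than $bN$ idle steps, so that the length becomes $bN\ell$, and form the label system.

Start at $z_0=0$. Given $z_{j-1}\in Z_{(j-1)\ell}$, the sets $\{0\}$ and $Z_{(j-1)\ell+i}-z_{j-1}$, $1\le i\le\ell$, form a label system. Its size is at most $2\ell\delta n^{d+1}\le\delta'\ell^{d+2}$. Its normalization therefore has a final label $\ell a_j$, with $a_j\in[0,L]^\Theta$ and $\langle w_j,a_j\rangle\le\overline h_{\delta'}(w_j)$. This label dominates an original one, so some $z_j\in Z_{j\ell}$ satisfies $z_j\le z_{j-1}+\ell a_j$.

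Now $bz_N\le bN\ell\,\bar a$ and $bN\ell=n+O(1)$. Lemma 12 gives $v(s)\le n\bar a+(\frac34\eta n+O(\log n))\mathbf 1$. ∎

### B.2 The upper rate is admissible

**Lemma 14.** The function $\overline h$ is $d$-admissible.

*Proof.* Let $B$ be a ball of dimension $d+1$ with data $w_0,T,\rho,U$. Suppose $\overline h\le\langle\cdot,c\rangle$ on $\partial B$. Fix $\eta\in(0,1)$, and choose $\delta'\le1$ with $\overline h_{\delta'}\le\overline h+\eta$. Set
$$L_1=L+\|c\|_\infty,\qquad \Lambda=\frac{L_1}{\min_{w\in B,\,\theta\in U}w_\theta},\qquad \varepsilon=\frac{\eta}{2m\Lambda^2},\qquad \lambda=\delta'\Bigl(\frac\varepsilon4\Bigr)^{d+2}.$$
Take a normalized $\delta$-sparse system of length $n$, with $\delta$ chosen below. Set all coordinates outside $U$ to zero. This preserves the label property and the value at $w_0$.

*A good translate.* Map each pair $(t,z)$, $z\in Z_t$, to the point $(t,(z-tc)_T)\in\mathbb Z\times T$, and count points with multiplicity. The *box* of radius $r$ about $(t,y)$ is $\{(t',y'):|t'-t|\le r,\ |y'-y|\le r\}$. Call $(t,y)$ *crowded* if some box about it of radius $r\ge1$ contains more than $\lambda r^{d+2}$ points.

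These boxes have bounded radii. By the Vitali covering lemma, there is a disjoint family of them whose fivefold enlargements cover all crowded pairs. Their radii satisfy $\sum r_i^{d+2}\le\delta n^{d+2}/\lambda$. Under counting measure times Lebesgue measure, a box of radius $r\ge1$ has measure $O_d(r^{d+2})$. So the crowded pairs lie in a set of measure $O_d(\delta n^{d+2}/\lambda)$.

Averaging over $y$ gives a $y\in T$ with $|y|\le\eta n$ for which $O_d(\delta n/(\lambda\eta^{d+1}))$ times $t$ are crowded. Choose $\delta$, independently of $n$, so that this number is at most $\eta n$.

*The potential.* Put
$$u(t,z)=\langle w_0,z-tc\rangle+\rho\,|(z-tc)_T-y|=\max_{w\in B}\bigl[\langle w,z-tc\rangle-\langle w-w_0,y\rangle\bigr].$$
Then $u(0,0)\le\eta n$, and
$$u(t+i,z+a)-u(t,z)\le\max_{w\in B}\langle w,a-ic\rangle .\tag{5}$$
We build a path of labels from time $0$ to time $n$. At $(t,z)$ with $t<n$, let
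$$x=(z-tc)_T-y,\qquad r=|x|,\qquad b=\lfloor\varepsilon r\rfloor .$$
Since $r\le2\sqrt m\Lambda n$, we have $b\le\eta n/L_1$.

*Case 1: $(t,y)$ is crowded, or $t+b>n$.* Take one step with any $Q$. By (5), $u$ rises by at most $L_1$. There are at most $\eta n+\eta n/L_1$ such steps, so their total cost is at most $(L_1+1)\eta n$.

Outside Case 1, the box of radius $\max(r,1)$ about $(t,y)$ contains the point of $(t,z)$. Hence $1\le\lambda\max(r,1)^{d+2}$, which gives $r\ge4/\varepsilon$ and $b\ge\varepsilon r/2\ge2$. Consider the label system
$$Z_0'=\{0\},\qquad Z_i'=\{a:\ z+a\in Z_{t+i},\ a\le iL\mathbf 1\}\quad(1\le i\le b).$$

*Case 2: some $a\in Z_i'$ has a coordinate below $-\Lambda b$.* That coordinate lies in $U$, and $i\ge1$. For all $w\in B$, the choice of $\Lambda$ gives $\langle w,a-ic\rangle\le-L_1b+L_1i\le0$. Move to $(t+i,z+a)$. By (5), $u$ does not rise.

*Case 3: all labels of $Z'$ have $\|a\|_\infty\le\Lambda b$.* Then every $a\in Z_i'$ satisfies $|(a-ic)_T|\le2\sqrt m\Lambda b\le r$. The points of all pairs $(t+i,z+a)$ thus lie in the box of radius $2r$ about $(t,y)$. Since $(t,y)$ is not crowded,
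$$\sum_i|Z_i'|\le\lambda(2r)^{d+2}\le\delta'b^{d+2}.$$
Let $w=w_0+\rho x/r\in\partial B$. Since $\overline h_{\delta'}(w)\le\langle w,c\rangle+\eta$, some $a\in Z_b'$ has $\langle w,a-bc\rangle\le\eta b$. Move to $(t+b,z+a)$. By (2), $u$ rises by at most
$$\langle w,a-bc\rangle+\frac{4m\Lambda^2b^2}{2r}\le\eta b+2m\Lambda^2\varepsilon b=2\eta b .$$

The path ends at a label $z\in Z_n$ with $\langle w_0,z-nc\rangle\le u(n,z)\le(L_1+4)\eta n$. Hence $\overline h(w_0)\le\overline h_\delta(w_0)\le\langle w_0,c\rangle+(L_1+4)\eta$. Let $\eta\downarrow0$. ∎

### B.3 The achievable rate fills complementary balls

Call a sequence of deterministic machines, one of each length $n$, *thin* if its widths are at most $n^d(\log n)^k$ for some $k$ and all large $n$. Define
$$\underline h(w)=\sup_{\text{thin sequences}}\ \liminf_{n\to\infty}\ \frac1n\min_{\text{final }s}\langle w,v(s)\rangle .$$
A deterministic machine has $v(s)\in[0,(L-1)n]^\Theta$, so $\underline h$ is $L$-Lipschitz in the $\ell_1$ norm. Choosing a nearly optimal sequence at each point of a finite net of $\Delta$ gives a uniform statement.

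**(U)** For every $\eta>0$ there are $k$ and $n_0$ such that, for all $n\ge n_0$ and $w\in\Delta$, some deterministic machine $\mathsf A(w,n)$ of length $n$ and width at most $n^d(\log n)^k$ satisfies $\langle w,v(s)\rangle\ge n(\underline h(w)-\eta)$ at every final state.

**Lemma 15 (Filling).** Let $B$ be a ball with data $w_0,T,\rho,U$ and $\dim T\ge|U|-1-d$. If $\Psi>\langle\cdot,c\rangle$ on $B$ and $\underline h>\langle\cdot,c\rangle$ on $\partial B$, then $\underline h(w_0)\ge\langle w_0,c\rangle$.

*Proof.* Restrict all vectors to $U$ and put $L_1=L+\|c\|_\infty$. By compactness, both strict inequalities hold with a margin $4\eta$ for some $\eta\in(0,1)$.

*Scores.* When a deterministic machine of length $b$ and width $W'$ ends in state $s$, define its score as $a=v(s)-(\log W')\mathbf 1-bc$. Summing over final states gives
$$\mathbb E_\theta\,e^{a_\theta+bc_\theta}\le1 .\tag{6}$$
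Apply (U) with $\eta/2$. By (1) and (U), there is a power of two $b_0\ge2$ such that, for all $b\ge b_0$:

- the machine computing the type has $\langle w,a\rangle\ge3\eta b$ simultaneously for all $w\in B$;
- for each $w\in\partial B$, the machine $\mathsf A(w,b)$ has $\langle w,a\rangle\ge3\eta b$;
- all these scores satisfy $\|a\|_\infty\le L_1b$.

*Construction.* Fix $0<\varepsilon\le\eta/(8mL_1^2)$ and $\theta_0\in U$. Training proceeds in blocks and updates a vector $z$, initially $0$. At the start time $t$ of a block, let its *scale* $\beta$ be the largest power of two not exceeding $\max(b_0,\varepsilon|z_T|)$. The block ends at the first multiple of $\beta$ that is at least $t+\beta$, so its length $b$ lies in $[\beta,2\beta)$. If that time exceeds $n$, training idles to the end. Otherwise it does the following.

1. If $\beta=b_0$, run the type machine on the block. If $\beta>b_0$, run $\mathsf A(w,b)$ with $w=w_0-\rho z_T/|z_T|\in\partial B$.
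2. Add the score to $z$.
3. Keeping $z_{\theta_0}$ fixed, round each difference $z_\theta-z_{\theta_0}$ down to a multiple of $\eta\beta$.

Since $T\perp\mathbf 1$, all choices depend on $z$ only through these differences. The machine stores the differences, the time $t$ and the state of the block machine.

*Invariant.* Let $u(z)=\min_{w\in B}\langle w,z\rangle=\langle w_0,z\rangle-\rho|z_T|$. If $\beta=b_0$, adding the score raises $u$ by at least $3\eta b$. If $\beta>b_0$, then $b\le2\varepsilon|z_T|$, and (2) shows that it raises $u$ by at least
$$\langle w,a\rangle-\frac{mL_1^2b^2}{2|z_T|}\ge3\eta b-mL_1^2\varepsilon b\ge2\eta b .$$
Rounding costs at most $\eta b$. Hence $u(z)\ge0$ throughout.

*Width.* A block changes $z$ by at most $2L_1b$ in the sup norm. Thus $\|z\|_\infty\le2L_1n$, and $\beta\le n$ for large $n$. Also $\varepsilon|z_T|$ changes by at most $4\varepsilon\sqrt mL_1\beta\le\beta/2$, so consecutive scales differ by a factor of at most two.

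Consequently, at the start of a block of scale $\beta$, the time $t$ is a multiple of $\beta/2$ and the differences are multiples of $\eta\beta/2$. Fix the present time and $\beta$, and count the possibilities.

- The start time is within $2\beta$ of the present, so it has at most five values.
- Distinct difference vectors give $\Omega(\beta)$-separated projections of $z$ onto $\mathbf 1^\perp$. The component in $T$ has norm below $2\beta/\varepsilon$. The remaining component lies in a space of dimension at most $d$ and has norm $O(n)$. So there are $O((n/\beta)^d)$ difference vectors.
- The block machine has $O(\beta^d(\log n)^k)$ states.

Summing over $O(\log n)$ scales gives width $O(n^d(\log n)^{k+1})$. The sequence is thin.

*Rate.* Let $\tau$ be the last block boundary and $z$ the final vector. By (6), and because rounding only lowers coordinates, $e^{z_\theta+tc_\theta}$ is a supermartingale along block boundaries in world $\theta$. The number of blocks is bounded, so $\mathbb E_\theta e^{z_\theta+\tau c_\theta}\le1$.

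Put $\hat z=z-u(z)\mathbf 1$. Then $\hat z\le z$ and $\langle w_0,\hat z\rangle\ge u(\hat z)=0$. Both $\hat z$ and $\tau$ are functions of the final state $s$. Therefore $\mathbb P_\theta(s)e^{\hat z_\theta+\tau c_\theta}\le1$ for $\theta\in U$, which gives $\langle w_0,v(s)\rangle\ge\tau\langle w_0,c\rangle$.

Finally, $n-\tau\le2\max(b_0,\,2\varepsilon\sqrt mL_1n)$. Hence $\underline h(w_0)\ge\langle w_0,c\rangle-4\varepsilon\sqrt mL_1\|c\|_\infty$. Let $\varepsilon\downarrow0$. ∎

### B.4 Proof of Proposition 5

We prove
$$\underline h=\overline h=\Psi_d .\tag{7}$$
The proposition then follows from (U) and Lemma 13 with $N=1$.

Lemma 13 with $N=1$ gives $\underline h\le\overline h$. Lemma 14 and $\overline h\le\Psi$ give $\overline h\le\Psi_d$. It remains to show that $f\le\underline h$ for every $d$-admissible $f\le\Psi$.

Call a symmetric matrix $X$ an *upper Hessian* of $f$ at $x$ if, for some vector $p$,
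$$f(x+y)\le f(x)+\langle p,y\rangle+\tfrac12\langle Xy,y\rangle+o(|y|^2).$$
Define lower Hessians by reversing the inequality. We use the following consequence of the theorem on sums (Crandall, Ishii and Lions, 1992, Theorem 3.2).

> Let $f,h$ be continuous on an open subset of a Euclidean space, and let $\alpha>0$. If $f(x)-h(y)-\frac\alpha2|x-y|^2$ has a local maximum, there are symmetric matrices $X\preceq Y$ such that $X$ is a limit of upper Hessians of $f$ and $Y$ is a limit of lower Hessians of $h$.

We argue by induction on the dimension $q=|U|-1$ of the face $\Delta_U$. If $q\le d$, apply Lemma 15 to a single point $w_0$, with $c=(\Psi(w_0)-\eta)\mathbf 1$, and let $\eta\downarrow0$. This gives $\underline h\ge\Psi\ge f$ on the face.

Let $q>d$, and assume $f\le\underline h$ on the relative boundary of $\Delta_U$. Work in its relative interior, and list eigenvalues in increasing order.

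*Upper Hessians of $f$ have $\lambda_{d+1}\ge0$.* Otherwise one is negative definite on a subspace of dimension $d+1$. On a small sphere in that subspace, $f(x+y)\le f(x)+\langle p,y\rangle-\xi$ for some $\xi>0$. Every affine function on $\Delta$ has the form $\langle\cdot,c\rangle$, so admissibility gives $f(x)\le f(x)-\xi$, a contradiction.

*Lower Hessians of $\underline h$ have $\lambda_{d+1}\le0$.* Otherwise one is positive definite on a subspace of dimension $q-d\ge1$. On a small sphere in that subspace, $\underline h(x+y)>\underline h(x)+\langle p,y\rangle+\xi$ for some $\xi>0$. Since $\Psi\ge\underline h$ and $\Psi$ is concave, $\Psi$ exceeds this affine function on the whole ball. Lemma 15 gives $\underline h(x)\ge\underline h(x)+\xi$, a contradiction.

Suppose now that $f>\underline h$ somewhere on $\Delta_U$. For small $\varepsilon>0$, the function $f_\varepsilon(w)=f(w)+\varepsilon(|w|^2-1)$ also exceeds $\underline h$ somewhere. It does not do so on the boundary, because $f_\varepsilon\le f$.

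Maximize $f_\varepsilon(x)-\underline h(y)-\frac\alpha2|x-y|^2$ over $\Delta_U\times\Delta_U$. As $\alpha\to\infty$, every limit point of the maximizers has the form $(x,x)$ with $x$ maximizing $f_\varepsilon-\underline h$. The maximizers are therefore interior for large $\alpha$. The quoted result gives $X\preceq Y$ with $\lambda_{d+1}(X)\ge2\varepsilon$ and $\lambda_{d+1}(Y)\le0$, which is impossible. This proves (7). ∎

### B.5 Proof of Theorem 4

**Lemma 16 (Aiming).** Let $y_1,\dots,y_N\in\mathbb R^G$ have norm at most $R$. Let the *aiming weight* $w_j\in\Delta_G$ be proportional to $(y_1+\dots+y_{j-1})_+$, and uniform if that vector is zero. If $\langle w_j,y_j\rangle\le0$ for all $j$, then $\frac1N\sum_jy_j\le(R/\sqrt N)\mathbf 1$.

*Proof.* With $x=y_1+\dots+y_{j-1}$, we have $|(x+y_j)_+|^2\le|x_++y_j|^2\le|x_+|^2+R^2$. Sum over $j$. ∎

The function $g_{\mathcal S}$ is monotone and positively homogeneous, and $g_{\mathcal S}(a+t\mathbf 1)=g_{\mathcal S}(a)+t$.

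**Part (a).** Let $\gamma<V_d(\mathcal S)$. Choose $N$ and $0<\eta\le\frac12$ with $V_{d,N}(\mathcal S)-3\eta>\gamma$. Fix a learner strategy that guarantees payoff at least $V_{d,N}(\mathcal S)-\eta$. Split the corpus into $N$ segments of length $\ell=\lfloor n/N\rfloor$, ignoring the remainder.

On segment $j$, run the machine $\mathsf A(w_j,\ell)$ of (U), with $w_j$ given by the strategy. If it ends in $s_j$, let $a_j$ be $v(s_j)/\ell+\eta\mathbf 1$ rounded up to multiples of $\eta$. By (U) and (7), $a_j$ is a legal reply in the game. Storing the replies multiplies the width by a constant. At the end, freeze a generating policy that attains the maximum in $g_{\mathcal S}(\bar a)$.

If this policy fails in $\theta$, then $\bar a_\theta\ge V_{d,N}(\mathcal S)-\eta$, and so
$$\sum_jv_\theta(s_j)\ge N\ell\,(V_{d,N}(\mathcal S)-3\eta).$$
The sequence $(s_1,\dots,s_N)$ has probability $\exp(-\sum_jv_\theta(s_j))$ in world $\theta$, and there are polynomially many such sequences. The risk is therefore at most $e^{-n\gamma}$ for large $n$. Taking the best $\mathcal S$ proves (a).

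In a deterministic scheme, a final state whose policy fails in $\theta$ has $\mathbb P_\theta$-probability at most the risk. We have thus also proved the following.

**(A)** If $\gamma<V_d(\mathcal S)$, some thin sequence satisfies $g_{\mathcal S}(v(s))\ge n\gamma$ at all final states, for all large $n$.

**Parts (b) and (e).** Fix $\mathcal S$, $N$ and $\eta\in(0,1)$, and take $\delta$ from Lemma 13. It does not depend on $\mathcal S$. Fix an adversary strategy that holds the payoff to at most $V_{d,N}(\mathcal S)+\eta$, and let $x_j$ be its reply to $w_1,\dots,w_j$.

In Lemma 13, choose $w_j$ as the aiming weight for the vectors $y_i=a_i-x_i-\eta\mathbf 1$, $i<j$. By (7), $\langle w_j,y_j\rangle\le0$. Also $|y_j|\le(L+\eta)\sqrt m$. Lemma 16 shows that, for large $n$, every machine of width at most $\delta n^{d+1}$ has a final state with
$$g_{\mathcal S}(v(s))\le n\Bigl(V_{d,N}(\mathcal S)+3\eta+(L+\eta)\sqrt{m/N}\Bigr).\tag{8}$$
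Comparing (8) with (A) and letting $\eta\downarrow0$ proves (e).

Now take any scheme with $M$ states and width at most $\delta n^{d+1}$. For each frozen state, select a success region that it deploys with probability at least $2^{-m}$. Let $\mathcal S$ be generated by the selected regions, and let $s$ satisfy (8).

From $s$, some frozen state is chosen with probability at least $1/M$. Some world $\theta$ outside its selected region has $v_\theta(s)\le g_{\mathcal S}(v(s))$. The risk is therefore at least
$$\frac1{M2^m}\,e^{-g_{\mathcal S}(v(s))}.$$
Since $V_{d,N}(\mathcal S)\le E_d(M)$, taking $N$ large and $\eta$ small proves (b).

**Part (c)** follows from (a) and (b).

**Part (d).** Single worlds have $C=0$, so Proposition 6 with $G=\Theta$ gives $E_0(M)=0$. Its proof below does not use (d).

By (a), $E_d(M)\le E^*(M)$ for all $d$. If $d\ge|\mathcal X|-1$, the type machine has width $o(n^{d+1})$ and attains $E^*(M)$, so (b) gives equality. If $d\ge m-1$, there is no ball of dimension $d+1$, so $\Psi_d=\Psi$. Then $E_d(M)$ is constant for $d\ge m-1$, and equals its value $E^*(M)$ at large $d$. Equality for every $M$ gives $K_{\gamma,d}=K_\gamma$. ∎

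## Appendix C. Proofs for the geometries and the threshold

### C.1 The two bounds and their closed forms

**Proof of Proposition 6.** Let $\gamma_0$ be the stated maximum. We first show that $\Psi_d\le\gamma_0$ on $\Delta_G$. By (7) and Lemma 14, $\Psi_d$ is $d$-admissible. Let $w_0$ maximize $\Psi_d(w)+\varepsilon|w|^2$ on $\Delta_G$.

If $w_0$ had more than $d+1$ positive coordinates, it would be the center of a ball of dimension $d+1$ in $\Delta_G$. On the boundary of that ball,
$$\Psi_d(w)\le\Psi_d(w_0)-2\varepsilon\langle w_0,w-w_0\rangle-\varepsilon\rho^2,$$
contradicting admissibility. Hence $\Psi_d(w_0)\le\Psi(w_0)\le\gamma_0$, and $\Psi_d\le\gamma_0+\varepsilon$ on $\Delta_G$. Let $\varepsilon\downarrow0$.

Apply Lemma 13 to a thin sequence, using the aiming weights for the restrictions to $G$ of $a_j-(\gamma_0+\eta)\mathbf 1$. By Lemma 16, some final state satisfies
$$\max_{\theta\in G}v_\theta(s)\le n\bigl(\gamma_0+2\eta+(L+\eta)\sqrt{m/N}\bigr).$$
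Every $H\in\mathcal S$ omits a world of $G$, so the left side is at least $g_{\mathcal S}(v(s))$. Compare with (A), and let $N\to\infty$ and $\eta\downarrow0$. ∎

**Proof of Proposition 7.** Choose $\gamma'>\gamma$ and $\eta>0$ with $\Psi\ge\gamma'+2\eta$ on $\mathcal W$. Fix $b$ with $|\mathcal X|\log(b+1)\le\eta b$. Give a block of length $b$ and type $Q$ the score
$$a=bD(Q)-\bigl(b\gamma'+|\mathcal X|\log(b+1)\bigr)\mathbf 1,$$
restricted to $U$. Then $a-\eta b\mathbf 1\in\mathcal C$, and (1) gives $\mathbb E_\theta e^{a_\theta}\le e^{-b\gamma'}$.

Every coordinate has positive weight in some constraint. Hence points of $\mathcal C$ below $R\mathbf 1$, $R\ge0$, have norm $O(R)$. By compactness, every point of $\mathcal C$ dominates a minimal point. Let $\mathcal N$ be a maximal $\eta b$-separated set of minimal points, in the sup norm, containing $0$.

The machine stores $z\in\mathcal N$, initially $0$, and the current block. After a block, it chooses a minimal point below $z+a-\eta b\mathbf 1\in\mathcal C$, and moves to a point $z'\in\mathcal N$ within $\eta b$ of it. Then $z'\le z+a$. All visited points have norm $O(n)$, so the dimension hypothesis bounds their number by $O(n^d)$.

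At the end, let $H=\{\theta\in U:z_\theta<0\}\cup(\Theta\setminus U)$. Since $z\in\mathcal C$, this set contains the support of no member of $\mathcal W$. So $H\in\mathcal S$, and we freeze a policy serving it. Failure in $\theta$ requires $\theta\in U$ and $z_\theta\ge0$. The scores at $\theta$ then have a nonnegative sum. By Markov's inequality, this has probability at most $e^{-b\lfloor n/b\rfloor\gamma'}\le e^{-n\gamma}$ for large $n$. ∎

**Proof of Corollary 8.** (i) Every complex generated by $M$ policies omits some $(t_*+1)$-set. Proposition 6 gives the upper bound.

For $1\le t\le t_*$, let $\mathcal W$ consist of the uniform weights on $(t+1)$-sets. By symmetry and concavity, $\Psi=C_{t+1}$ on $\mathcal W$. The cone requires the $t+1$ smallest coordinates to have a nonnegative sum. At a minimal point every coordinate occurs in a tight constraint. That sum is therefore zero, and the $m-t$ largest coordinates are equal. Such points lie in finitely many subspaces of dimension $t$.

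Proposition 7 now gives every $\gamma<C_{t+1}$ with width $O(n^t)$. With $t=\min(t_*,d)$, Theorem 4(b) yields $E_d(M)\ge C_{t+1}$. The case $t=0$ is trivial. Theorem 4(b) with $d=t-1$ gives the matching lower bound on width.

(ii) The policies excluding the worlds of a set $G$, $|G|\le M$, generate a complex that omits $G$. Proposition 6 gives the upper bound. Conversely, let $|H|\le\min(M,d+1)$ and use the policies excluding worlds of $H$. Apply Proposition 7 with a single maximizer of $\Psi$ on $\Delta_H$. The minimal points form a subspace of dimension at most $d$. Theorem 4(b) then gives $E_d(M)\ge C(H)$. ∎

### C.2 Proof of Theorem 10(i)

Fix $\gamma'\in(\gamma,E^*(M))$. By the unrestricted theorem, some maximal complex $\mathcal S$ generated by at most $M$ policies contains every $H$ with $C(H)<\gamma'$. In particular it contains all singletons. For each $G\in\mathcal G$, continuity gives a weight $w_G$ with support exactly $G$ and $\Psi(w_G)>\gamma$. Use these weights in Proposition 7.

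Let $z\ne0$ be a minimal point of the cone, and let $U'$ be its support. Every coordinate lies in some $G$ with $\langle w_G,z\rangle=0$. Choose an inclusion-minimal family $\mathcal F$ of such sets covering $U'$. Each member has an element of $U'$ that lies in no other member. The restrictions of the $w_G$, $G\in\mathcal F$, to $U'$ are therefore linearly independent. So $z$ lies in the subspace
$$\{y\in\mathbb R^{U'}:\ \langle w_G,y\rangle=0\text{ for all }G\in\mathcal F\},$$
whose dimension is $|U'|-|\mathcal F|\le|\bigcup\mathcal F|-|\mathcal F|$.

The set $\{\theta:z_\theta<0\}$ contains no member of $\mathcal G$, so it belongs to $\mathcal S$. It meets each $G\in\mathcal F$, because $z$ is not identically zero on $G$ and $\langle w_G,z\rangle=0$. The dimension is thus at most $\kappa(\mathcal S)\le\kappa_M$. There are finitely many pairs $(U',\mathcal F)$, so Proposition 7 applies. ∎

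### C.3 Proof of Theorem 10(ii)

Choose a maximal complex $\mathcal S$, a family $\mathcal F$ and a set $H_0\in\mathcal S$ meeting its members, attaining $\kappa=\kappa_M$. A one-member family shows that $\kappa\ge1$. Put $d=\kappa-1$ and $U=\bigcup\mathcal F$. Each member of $\mathcal F$ has an element in no other member, since otherwise deleting it would increase $|\bigcup\mathcal F|-|\mathcal F|$.

*Weights.* Let $c_\theta=\frac12$ on $H_0$ and $c_\theta=\frac32$ elsewhere. No $G\in\mathcal G$ lies inside $H_0$. We can therefore choose $w_G$ with support exactly $G$ so that
$$\langle w_G,c\rangle=1\quad(G\in\mathcal F),\qquad \langle w_G,c\rangle>1\quad(G\in\mathcal G\setminus\mathcal F).$$
The vectors $w_G$, $G\in\mathcal F$, are linearly independent. Let $F$ be the simplex they span and $w_0$ its barycenter. Then $w_0$ lies in the relative interior of $\Delta_U$.

*Laws.* Let $\mathcal X$ be the vertex set of $\{x\in\mathbb R^\Theta:\ x\ge0,\ \langle w_G,x\rangle\ge1\text{ for all }G\in\mathcal G\}$. By linear programming duality,
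$$\phi(w):=\min_{x\in\mathcal X}\langle w,x\rangle=\max\Bigl\{\sum_G\mu_G:\ \mu\ge0,\ \sum_G\mu_Gw_G\le w\Bigr\}.$$
The second expression gives three facts.

1. We have $0\le\phi\le1$ and $\phi(w_G)=1$, and $\phi=0$ on $\Delta_H$ for nonempty $H\in\mathcal S$.
2. If $G\in\mathcal G$ and $w\in\Delta_G$, then $w\ge\phi(w)w_G$. Indeed, no other member of $\mathcal G$ lies inside $G$.
3. We have $\phi(w)\le\langle w,c\rangle$, with equality only on $F$. To see this, write $w=\sum_G\mu_Gw_G+r$ with $\mu$ optimal and $r\ge0$. Equality forces $r=0$ and $\mu_G=0$ outside $\mathcal F$.

For $\beta\ge1$, let $P_\theta(x)$ be proportional to $e^{-\beta x_\theta}$. By fact 1 for singletons, $\min_xx_\theta=0$, so each normalizing constant lies in $[1,|\mathcal X|]$. Hence
$$|\Psi-\beta\phi|\le\log|\mathcal X|,\qquad L\le A\beta,$$
with $A$ independent of $\beta$. The $O(1)$ terms below are also uniform in $\beta$. Every set outside $\mathcal S$ has $C\ge\beta-O(1)$, so $E^*(M)\ge\beta-O(1)$.

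*Other complexes.* By maximality, any other complex $\mathcal S'$ generated by at most $M$ policies omits some nonempty $H\in\mathcal S$. Proposition 6 and fact 1 give $V_d(\mathcal S')\le C(H)=O(1)$.

*A gap in the envelope.* Within $\Delta_U$, the directions orthogonal to $F$ form a space of dimension $|U|-|\mathcal F|=d+1$. Take a small ball about $w_0$ in these directions. Its boundary misses $F$. By fact 3, $\phi\le\langle\cdot,c\rangle-\xi$ on that boundary, for some $\xi\in(0,1)$ independent of $\beta$. Admissibility of $\Psi_d$ gives
$$\Psi_d(w_0)\le\beta(1-\xi)+O(1).$$

*A gap in the exponent.* Put $\tau=1/(A+1)$ and take any thin sequence. Apply Lemma 13 to the first $\lfloor\tau n\rfloor$ documents, with $N=1$, $\eta=\frac12$ and weight $w_0$. We obtain a state $s$ and $a\in[0,L]^\Theta$ with
$$v(s)\le\tau n(a+\mathbf 1),\qquad \langle w_0,a\rangle\le\beta(1-\xi)+O(1).$$
Since $w_0$ is a barycenter, the last bound also holds for $\langle w_G,a\rangle$ with some $G\in\mathcal F$. By the minimax theorem,
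$$\min_Q\max_{\theta\in G}\bigl[\tau a_\theta+(1-\tau)D_\theta(Q)\bigr]=\max_{w\in\Delta_G}\bigl[\tau\langle w,a\rangle+(1-\tau)\Psi(w)\bigr].$$
By fact 2, $w=\phi(w)w_G+r$, where $r\ge0$ has total mass $1-\phi(w)$. Since $\tau A=1-\tau\le1-\tau\xi$, the bracket on the right is at most
$$\phi(w)\,\beta(1-\tau\xi)+(1-\phi(w))\,\tau A\beta+O(1)\le\beta(1-\tau\xi)+O(1).$$

From $s$, feed the machine a uniform sequence from a type class within $O(1/n)$ of the minimizing $Q$. Some final state $s'$ is reached with probability at least the inverse of the width. By (1) and uniform continuity of $D$,
$$v(s')\le v(s)+(1-\tau)nD(Q)+o(n)\mathbf 1 .$$
Since $G\notin\mathcal S$, we have $g_{\mathcal S}(v(s'))\le\max_{\theta\in G}v_\theta(s')$. Statement (A) now gives $V_d(\mathcal S)\le\beta(1-\tau\xi)+O(1)$.

For large $\beta$, therefore, $E_{\kappa-1}(M)<E^*(M)$. Theorem 4(b) gives the width bound. ∎

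### C.4 Proof of Corollary 11

The only maximal complex is the one generated by the whole menu.

For exclusion, $\mathcal G=\{\Theta\}$, so $\kappa=m-1$.

For composite testing, $\mathcal G$ consists of the cross pairs, and either class meets all of them. A family $\mathcal F$ is a bipartite graph. The quantity $|\bigcup\mathcal F|-|\mathcal F|$ is at most its number of components, which is at most $\min(m_0,m_1)$. A matching attains this.

For lists, $\mathcal G$ consists of the $(\ell+1)$-sets. Any $k$ of them that meet a common $\ell$-set cover at most $\min(m,\ell(k+1))$ worlds. Put $k_0=\lceil m/\ell\rceil-1$, so that $k_0\ge\ell$ and $\ell k_0<m$. For $k\ge k_0$, the value is at most $m-k_0$. For $k<k_0$, it is at most
$$\ell(k+1)-k\le\ell k_0-k_0+1\le m-k_0 .$$
To attain $m-k_0$, fix an $\ell$-set $H_0$ and cover its complement by $k_0$ subsets of size $\ell$. Add one element of $H_0$ to each subset, using every element at least once. Identification is the case $\ell=1$. ∎
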